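\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\neff}{n_{\mathrm{eff}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eins}{\boldsymbol{1}}
\DeclareMathOperator{\Var}{Var}

\title{On the effective number of observations of general stationary stochastic processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bernstein-type inequalities for dependent data involve an effective number of observations $\neff$, which is commonly read as the size of an equally informative independent sample. This paper examines whether that reading is correct. We assume only that the second-moment form of the inequality holds conditionally on the past. We show that \emph{every} estimator based on $m$ independent observations, with values in \emph{any} separable metric space, can then be matched up to a factor $3$, provided that $m\le c\,\neff/(\log n)^4$. The same holds for the excess risk of every learning method under convex clippable losses. In particular, all minimax exponents of the i.i.d.\ case persist for $\phi$-mixing processes, however slowly they mix. No extraction of independent data can explain this, since the number of independent observations that can be simulated from the sample is of exact order $\sqrt{\neff}$. For $\phi(k)\le k^{-\gamma}$ that number is $n^{(\gamma+1)/(\gamma+2)}$ up to a logarithm, whereas the blocking bound gives $n^{\gamma/(\gamma+1)}$. Finally, without the conditioning, a sample with $\neff=n/2$ may be worth fewer than two independent observations.
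\end{abstract}

\section{Introduction and Motivation}

Most guarantees in statistics and learning theory are proved for independent data, and each of them has to be re-examined when the data are dependent. Hang, Feng, Steinwart and Suykens \cite{HFSS} observed that many Bernstein-type inequalities for mixing processes share one form, in which the sample size $n$ is replaced by an \emph{effective number of observations} $\neff$. From this form they derived an oracle inequality for regularized empirical risk minimization (ERM). In the tradition of \cite{BH}, they interpreted $\neff$ as the number of independent observations to which the data are equivalent, and illustrated this by a decomposition into $\neff$ nearly independent blocks.

The interpretation claims much more than the inequality. The inequality concerns the average of one fixed function, while a statistical procedure may depend on all observations jointly in an arbitrary way. If the interpretation is right, then whatever can be estimated from $\neff$ independent observations can be estimated from the dependent sample, and no case-by-case analysis is needed.

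The standard tool for arbitrary procedures is blocking \cite{Yu}, and it falls far short of this. For a $\phi$-mixing process with $\phi(k)\le k^{-\gamma}$ it provides $n^{\gamma/(\gamma+1)}$ independent observations, although $\neff\asymp n$ for $\gamma>2$ by \cite{Samson}. For logarithmic mixing rates it provides only a power of $\log n$. The published results known to us that avoid such losses exploit the structure of a particular problem. Examples are ERM under entropy conditions \cite{HFSS,DM}, least squares over weakly sub-Gaussian classes \cite{ZTPM}, VC classes under Dobrushin's condition \cite{CLW}, and U-statistics of fixed order \cite{Yoshihara,Giraudo}.

Our first main contribution is a proof of the interpretation, up to a power of $\log n$, for all estimation problems with a metric loss and for supervised learning with convex losses. Nothing is assumed about the estimator, the model or the geometry of the metric. The only hypothesis is a weak form of the Bernstein-type inequality that holds conditionally on the past. It does not imply mixing, and it follows from the assumption of \cite{HFSS} as soon as a single $\phi$-coefficient is at most $1/8$.

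Our second contribution shows that the block picture is not the reason. We determine how many independent observations can be produced from the data by any randomized procedure, and find only $\sqrt{\neff}$. By Le Cam's randomization criterion \cite{LeCam}, this smaller number governs general decision problems. Estimation is better off because of the triangle inequality.

Several ingredients are borrowed. We use Hoeffding's decomposition \cite{Hoeffding}, aggregation over subsamples \cite{BY}, and the metric median of \cite{NY,HS}. Selecting an explanation of the data that is stable against all competing explanations is the idea of resilience in robust statistics \cite{SCV}. That a vanishing first-order term can make a symmetrized law nearly independent is the mechanism behind \cite{HNW}. The new ingredient is a multiscale sampling design that isolates harmful observations without discarding them, together with a maximal inequality for this design.

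Section \ref{sec:primer} fixes the notation, and Section \ref{sec:ass} introduces the assumption and verifies it for mixing processes. The main results are stated in Section \ref{sec:main} and their limits in Section \ref{sec:limits}. Section \ref{sec:appl} contains applications and Section \ref{sec:concl} concludes. The proofs are given in the Appendix.

\section{A Primer in Estimation and Learning}\label{sec:primer}

Let $Z$ be a standard Borel space and $(Z_i)_{i\ge1}$ a stationary $Z$-valued process on $(\Omega,\A,\mu)$ with marginal distribution $P$. We write $\A_s:=\sigma(Z_1,\dots,Z_s)$, with $\A_0$ trivial, and $Ph:=\int h\,dP$. For a tuple $S=(t_1,\dots,t_m)$ of indices we put $Z_S:=(Z_{t_1},\dots,Z_{t_m})$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

An \emph{estimator} based on $m$ observations is a measurable map $T:Z^m\to\Theta$ into a separable metric space $(\Theta,d)$. This includes tests, as well as estimation in the supremum norm, the operator norm, or the Wasserstein, Hausdorff or edit distance.

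In supervised learning we have $Z=X\times Y$ and a measurable loss $L:X\times Y\times\mathbb R\to[0,\infty)$. The risk of $f:X\to\mathbb R$ is $\mathcal R_{L,P}(f):=\int L(x,y,f(x))\,dP$, and its infimum over all measurable $f$ is the Bayes risk $\mathcal R^*_{L,P}$. Fix $M>0$ and let $\bar t$ be the point of $[-M,M]$ closest to $t$. We call $L$ \emph{admissible} if it is convex in $t$ and
\[
L(x,y,\bar t\,)\le\min\{1,L(x,y,t)\}\qquad\text{for all }x,y,t .
\]
After scaling, the hinge loss is admissible, and so are the least squares and pinball losses for $Y=[-M,M]$. A \emph{learning method} is a map $D\mapsto f_D$ such that $(D,x)\mapsto f_D(x)$ is measurable.

\section{Mixing Processes and A Conditional Bernstein-type Inequality}\label{sec:ass}

\subsection{Mixing Coefficients and Blocking}

The coefficient $\phi(k)$ is the smallest number such that $|\mu(F\mid\A_s)-\mu(F)|\le\phi(k)$ almost surely for all $s$ and all $F\in\sigma(Z_i:i\ge s+k)$. The coefficient $\alpha(k)$ is the supremum of $|\mu(F\cap F')-\mu(F)\mu(F')|$ over the same $s$ and $F$ and all $F'\in\A_s$. The process is $\phi$-mixing or $\alpha$-mixing if the respective coefficient tends to $0$.

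The correlation between a function of $(Z_i)_{i\le s}$ and a function of $(Z_i)_{i\ge s+k}$ is at most $2\sqrt{\phi(k)}$, see \cite{Bradley}. The \emph{blocking bound} states that the law of $(Z_k,Z_{2k},\dots,Z_{mk})$ is within $m\phi(k)$ of $P^m$ in total variation.

\subsection{A Conditional Bernstein-type Inequality}

Consider measurable functions $h:Z\to\mathbb R$ with
\begin{equation}\label{eq:h}
Ph=0,\qquad Ph^2\le\sigma^2,\qquad \sup_z|h(z)|\le B .
\end{equation}
The generalized Bernstein-type inequality of \cite[Assumption 2]{HFSS} requires that, for $k\ge n_0$ and $\varepsilon>0$,
\begin{equation}\label{eq:bern}
\mu\Bigl(\frac1k\sum_{i=1}^kh(Z_i)\ge\varepsilon\Bigr)\le c_1\exp\Bigl(-\frac{\varepsilon^2k_{\mathrm{eff}}}{c_\sigma\sigma^2+c_B\varepsilon B}\Bigr).
\end{equation}
Suppose that none of the constants depends on $h$ and that $k/k_{\mathrm{eff}}$ is nondecreasing. Integrating the tails of both signs gives
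\begin{equation}\label{eq:uncond}
\Bigl\|\sum_{i=1}^kh(Z_i)\Bigr\|_{L_2(\mu)}\le\sigma\sqrt{\kappa_0k}+\kappa_0B,\qquad k\le n,
\end{equation}
where $n/\kappa_0$ equals the effective number at $k=n$ up to a factor depending on $n_0,c_1,c_\sigma,c_B$. Our assumption is the conditional version of this consequence.

\begin{assumption}\label{ass}
There is a $\kappa\ge1$, which may depend on $n$, such that for all $0\le s<s+k\le n$ and all $h$ satisfying \eqref{eq:h},
\begin{equation}\label{eq:ass}
\E\Bigl[\Bigl(\sum_{i=s+1}^{s+k}h(Z_i)\Bigr)^2\Bigm|\A_s\Bigr]^{1/2}\le\sigma\sqrt{\kappa k}+\kappa B\quad\text{almost surely}.
\end{equation}
We call $\neff:=n/\kappa$ the effective number of observations.
\end{assumption}

We work with regular conditional distributions. By approximating $h$ with rational simple functions over a countable generating algebra, the null set in \eqref{eq:ass} can be chosen independently of $h$. Hence $h$ may depend measurably on $Z_1,\dots,Z_s$.

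\subsection{Instantiation to Various Processes}\label{sec:inst}

\subsubsection{I.I.D.\ Processes, Mixtures and Repetitions}

I.i.d.\ processes satisfy Assumption \ref{ass} with $\kappa=1$. The assumption is preserved under mixtures of processes with the same marginal, as one sees by conditioning on the component. It therefore does not even imply ergodicity.

If each observation is repeated $q$ times, with a uniform random phase to keep stationarity, then $\kappa$ is replaced by $3q\kappa$. Indeed, an interval consists of complete runs and at most $2q$ further terms.

\subsubsection{Processes with One Small $\phi$-Coefficient}

\begin{prop}\label{prop:phi}
If \eqref{eq:uncond} holds and $\phi(q)\le1/8$ for some $q\ge1$, then Assumption \ref{ass} holds with $\kappa=C(\kappa_0+q)$.
\end{prop}

\subsubsection{$\phi$-Mixing Processes}

Here \eqref{eq:uncond} follows from Ibragimov's doubling argument \cite{Ibragimov}. Let $V_k$ be the supremum of $\|\sum_{i\le j}h(Z_i)\|_{L_2(\mu)}$ over $j\le k$ and centered $h$ with $Ph^2\le1$. Removing the $l$ terms that follow the first $k$ gives
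\[
V_{2k}\le\bigl(2+4\sqrt{\phi(l)}\bigr)^{1/2}V_k+l .
\]
For fixed $l$ this yields $V_k^2/k=O\bigl(k^{\log_2(1+2\sqrt{\phi(l)})}\bigr)$. The choice $l=2^{\lfloor j/3\rfloor}$ at $k=2^j$ shows that $V_k^2/k$ is bounded if $\sum_j\sqrt{\phi(2^j)}<\infty$. By Proposition \ref{prop:phi}, every $\phi$-mixing process thus satisfies Assumption \ref{ass} with
\begin{equation}\label{eq:neffphi}
\neff=n^{1-o(1)},\qquad\text{and}\qquad\neff\asymp n\ \text{ if }\ \sum_j\sqrt{\phi(2^j)}<\infty .
\end{equation}
These estimates are uniform over all processes with a common bound on the coefficients.

\section{Oracle Inequalities for Arbitrary Procedures}\label{sec:main}

Throughout this section $n\ge3$, $m\ge1$, $\kappa\ge1$ and $\tau\ge\log n$ satisfy
\begin{equation}\label{eq:eta}
\eta:=\frac{C_0\,m\,\tau\,(\log n)^3}{\neff}\le\frac1{72},
\end{equation}
where $C_0$ is a sufficiently large absolute constant. For $\tau=\log n$ this reads $m\le c\,\neff/(\log n)^4$. We put $\chi(a):=a/2$ for $a\le1/3$ and $\chi(a):=1$ otherwise, so that $\chi(a)\le3a$.

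In the first two theorems, the oracle is an arbitrary procedure that has access to independent data.

\begin{thm}\label{thm:metric}
Let $T:Z^m\to\Theta$ be an estimator. There is a measurable rule, depending only on $T$, $d$, $n$, $\kappa$ and $\tau$, that selects from $Z_1,\dots,Z_n$ a tuple $\hat S$ of $m$ distinct indices with the following property. For every process satisfying Assumption \ref{ass} there is an event $\Omega_0$ with $\mu(\Omega_0)\ge1-e^{-\tau}$ such that, for all $\theta\in\Theta$ and $r\ge0$,
\[
\mu\bigl(\Omega_0\cap\{d(T(Z_{\hat S}),\theta)>3r\}\bigr)\le\chi\bigl(P^m\{d(T,\theta)>r\}\bigr).
\]
\end{thm}

\begin{thm}\label{thm:learn}
For every learning method $D\mapsto f_D$ on $m$ observations there is a learning method $\hat f$ on $n$ observations, depending only on the given method and on $M$, $n$, $\kappa$ and $\tau$, such that for every process satisfying Assumption \ref{ass} and every admissible loss,
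\[
\E\,\mathcal R_{L,P}(\hat f)-\mathcal R^*_{L,P}\le3\Bigl(\E_{D\sim P^m}\mathcal R_{L,P}(\bar f_D)-\mathcal R^*_{L,P}\Bigr)+e^{-\tau}.
\]
\end{thm}

Both comparisons hold for each $P$ separately, so fast rates and adaptivity are inherited. No covering number, variance bound or stability property is needed.

The two theorems follow from a maximal inequality, which is our main technical result.

\begin{thm}\label{thm:max}
There are a finite set $\mathcal M$ and probability measures $\Psi_{E,E'}=\Psi_{E',E}$, $E,E'\in\mathcal M$, on the $m$-tuples of distinct elements of $\{1,\dots,n\}$, depending only on $n,m,\kappa,\tau$, with the following property. For every process satisfying Assumption \ref{ass} there are an event $\Omega_0$ with $\mu(\Omega_0)\ge1-e^{-\tau}$ and a random element $E^*$ of $\mathcal M$ such that, for every bounded measurable $h:Z^m\to\mathbb R$,
\begin{equation}\label{eq:max}
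\E\Bigl[\eins_{\Omega_0}\max_{E\in\mathcal M}\Bigl|\int h(Z_S)\,\Psi_{E^*,E}(dS)-P^mh\Bigr|^2\Bigr]\le\eta\,\Var_{P^m}(h).
\end{equation}
\end{thm}

An element of $\mathcal M$ is a guess as to which observations depend too strongly on their past, and at which time scales. The measure $\Psi_{E,E'}$ draws a subsample that respects two guesses at once. The correct guess $E^*$ depends on the unknown law, and in general it cannot be recovered from the data. The point of \eqref{eq:max} is that combining $E^*$ with any other guess is harmless, even if that guess is chosen with full knowledge of the data and of $h$.

\section{From Effective Observations to Independent Observations}\label{sec:limits}

Condition \eqref{eq:eta} with $\tau=\log n$ is optimal up to its logarithmic factor. Indeed, $n$ terms of a $q$-fold repeated i.i.d.\ sequence contain at most $n/q+2$ independent draws. The estimation of a Gaussian mean then shows that Theorem \ref{thm:metric} requires $m\le C\neff$.

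Next, the conditioning in Assumption \ref{ass} cannot be omitted.

\begin{prop}\label{prop:gauss}
Let $n\ge1$ and let $(\alpha_k)$ be a positive sequence. There are two hypotheses on $P$ that can be tested from two independent observations with error probabilities at most $0.01$, but not from $Z_1,\dots,Z_n$ with error probabilities below $0.49$. This holds even if the process is known to satisfy $\alpha(k)\le\alpha_k$ for all $k$, and \eqref{eq:bern} with the constants of the i.i.d.\ case and $k_{\mathrm{eff}}=k/2$.
\end{prop}

Finally, we ask whether the data can be converted into an independent sample once and for all. For a class $\mathfrak Z$ of processes, define the deficiency
\[
\delta(\mathfrak Z,n,m):=\inf_{\mathsf K}\ \sup_{\mathfrak Z}\ \bigl\|\mathrm{Law}\bigl(\mathsf K(Z_1,\dots,Z_n)\bigr)-P^m\bigr\|_{TV},
\]
where $\mathsf K$ ranges over the Markov kernels from $Z^n$ to $Z^m$.

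\begin{thm}\label{thm:sim}
Let $2\le m\le n/2$ and $\varphi\in(0,1]$.
\begin{enumerate}
\item[(i)] Put $k:=\lfloor n/(2m)\rfloor$ and draw $t_i$ uniformly from $\{(2i-1)k+1,\dots,2ik\}$, independently for $i\le m$ and independently of the data. If Assumption \ref{ass} holds and $\phi(k)\le\varphi$, then
\[
\bigl\|\mathrm{Law}(Z_{t_1},\dots,Z_{t_m})-P^m\bigr\|_{TV}^2\le C\,\frac{m^2\varphi\log(e/\varphi)}{\neff}.
\]
\item[(ii)] Let $\mathfrak Z$ consist of the stationary $[0,1]$-valued processes that satisfy Assumption \ref{ass} with $\kappa=9$ and have $\phi(1)\le\varphi$ and $\phi(k)=0$ for $k>\lceil4n/m\rceil$. Then
\[
\delta(\mathfrak Z,n,m)\ge1-\exp\Bigl(-\frac{m^2\varphi}{20\,n}\Bigr).
\]
\end{enumerate}
\end{thm}

For $\varphi=1$, part (i) involves no mixing condition. Together with (ii) and the repetition in Section \ref{sec:inst}, it shows that for $\kappa\ge27$ the number of independent observations that can be simulated under Assumption \ref{ass} is of order $\sqrt{\neff}$. For a prescribed mixing rate one takes $\varphi$ to be its value at a lag of order $n/m$. Table \ref{tab} collects the results.

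\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\caption{The worth of $n$ dependent observations. The last two columns omit logarithmic factors.}\label{tab}
\begin{tabular}{l|l|l|l}
\hline
\emph{class of processes}&\emph{blocking bound}&\emph{simulation}&\emph{estimation}\\\hline
Assumption \ref{ass} alone&none&$\sqrt{\neff}$&$\neff$\\
$\phi(k)\le k^{-\gamma}$, $\gamma>0$&$n^{\gamma/(\gamma+1)}$&$n^{(\gamma+1)/(\gamma+2)}$&$n$\\
$\phi(k)\le(\log k)^{-\gamma}$, $\gamma>2$&$(\log n)^\gamma$&$\sqrt n$&$n$\\
any rate $\phi(k)\to0$&arbitrarily slow growth&at least $n^{1/2-o(1)}$&$n^{1-o(1)}$\\\hline
\end{tabular}
\end{table}

\section{Applications to Statistical Learning}\label{sec:appl}

In the following examples $\tau=\log n$, and $m_n\asymp\neff/(\log n)^4$ is the largest integer allowed by \eqref{eq:eta}. We assume that $n\ge8$ and $m_n\ge1$.

\begin{example}[Minimax Rates]\normalfont
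Let $\mathcal P$ be any set of distributions, $\theta:\mathcal P\to\Theta$ any parameter, and $(\phi_k)$ any sequence decreasing to $0$. Let $r_{\mathrm{iid}}(n)$ be the infimum of all $r$ such that some estimator based on $n$ observations is within distance $r$ of $\theta(P)$ with probability at least $3/4$, for all i.i.d.\ processes with $P\in\mathcal P$. Define $r_\phi(n)$ in the same way for all stationary processes with $P\in\mathcal P$ and $\phi(k)\le\phi_k$. Since $\chi(1/4)+1/n\le1/4$, Theorem \ref{thm:metric} and \eqref{eq:neffphi} give
\[
r_{\mathrm{iid}}(n)\le r_\phi(n)\le3\,r_{\mathrm{iid}}(m_n),\qquad m_n=n^{1-o(1)},
\]
where $m_n$ depends only on $n$ and $(\phi_k)$. Hence $r_{\mathrm{iid}}(n)=n^{-\rho+o(1)}$ implies $r_\phi(n)=n^{-\rho+o(1)}$.
\end{example}

\begin{example}[ERM]\normalfont
Let $\mathcal F$ be a finite hypothesis set and $L$ any loss with values in $[0,1]$. Apply Theorem \ref{thm:metric} to the vector of empirical risks in $\ell_\infty(\mathcal F)$, and let $\hat f$ minimize the empirical risk on $Z_{\hat S}$. Integration over $r$ gives
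\[
\E\,\mathcal R_{L,P}(\hat f)-\min_{f\in\mathcal F}\mathcal R_{L,P}(f)\le18\,\E_{D\sim P^{m_n}}\max_{f\in\mathcal F}\bigl|\mathcal R_{L,D}(f)-\mathcal R_{L,P}(f)\bigr|+\frac1n .
\]
The complexity of $\mathcal F$ thus enters through the i.i.d.\ empirical process, and may be bounded by Rademacher averages or the VC dimension instead of $\ln|\mathcal F|$.
\end{example}

\begin{example}[Smooth Kernels]\normalfont
Let $X$ be a ball in $\mathbb R^d$, $Y=[-1,1]$, and let $P_X$ have a density bounded away from $0$ and $\infty$. Suppose that the regression function lies in $W^s(X)$, and use the kernel of $W^p(X)$, where $d/2<s\le p$. On independent data, the suitably tuned clipped least squares SVM attains the optimal rate $m^{-2s/(2s+d)}$, see \cite{SHS}. Its aggregate from Theorem \ref{thm:learn} therefore attains
\[
\bigl(\neff/(\log n)^4\bigr)^{-2s/(2s+d)} .
\]
For the SVM itself, \cite[Example 3]{HFSS} gives the exponent $2s/(2s+d+ds/p)$. Theorem \ref{thm:learn} applies equally to methods that minimize no empirical risk, such as nearest neighbors or early stopped gradient descent.
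\end{example}

\section{Conclusions}\label{sec:concl}

When a Bernstein-type inequality holds conditionally on the past, its effective number of observations measures the worth of the sample for every metric estimation problem, up to logarithmic factors. Only about $\sqrt{\neff}$ independent observations can be produced from the same sample, so the two notions of worth differ polynomially.

The results have limits. The procedures of Theorems \ref{thm:metric} and \ref{thm:learn} need an upper bound on $\kappa$ and examine a very large number of subsamples, so they address statistical and not computational complexity. We do not know whether any logarithm in \eqref{eq:eta} is necessary. Because of these logarithms, the theorems do not improve on blocking when $\phi(k)$ decays exponentially.

\appendix
\section*{Appendix}

\subsection*{Proof of Theorem \ref{thm:max} in Section \ref{sec:main}}

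We begin with an outline. Given the past, a time interval may contain a few observations that fall into a region of very small $P$-measure. Apart from these, the interval obeys the same $L_2$-bounds as independent data. Discarding such observations at every scale would create a first-order bias, which a wrong guess could make large. Instead, we pass them up to a longer interval for which they are not exceptional, and occasionally let that interval be represented by a single point. The inclusion probabilities then stay almost uniform at every scale. This controls the linear term of Hoeffding's decomposition, and a recursion over the scales controls all higher terms.

For an interval $v=\{s+1,\dots,s+k\}\subset\{1,\dots,n\}$ we write $\E_v:=\E[\,\cdot\mid\A_s]$. A set or function on $Z$ is \emph{known before $v$} if it depends, jointly measurably, only on $Z_1,\dots,Z_s$. For such a set $A$, inequality \eqref{eq:ass} applied to $\eins_A-P(A)$ gives
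\begin{equation}\label{eq:occ}
\E_v\sum_{t\in v}\eins_A(Z_t)\le kP(A)+\sqrt{\kappa kP(A)}+\kappa\le\tfrac32\bigl(kP(A)+\kappa\bigr).
\end{equation}
The first lemma is Khas'minskii's moment argument \cite{Khas}.

\begin{lem}\label{lem:kac}
Let $A$ be known before $v$ with $|v|P(A)\le4\kappa$, and let $H$ be the number of $t\in v$ with $Z_t\in A$. Then $\E_v[H(1+H/\kappa)^2]\le C\,\E_vH$, and $\mu(H>x)\le2e^{-x/(32\kappa)}$ for $x>0$.
\end{lem}

\begin{proof}
By \eqref{eq:occ}, for $s\le t\le s+k$ the conditional mean given $\A_t$ of the number of visits to $A$ in $\{t+1,\dots,s+k\}$ is at most $8\kappa$. Write $\binom Hr=\sum_{t_1<\dots<t_r}\prod_i\eins_A(Z_{t_i})$ and sum out $t_r,\dots,t_2$ in turn. This gives
\[
\E_v\binom Hr\le(8\kappa)^{r-1}\E_vH\le(8\kappa)^r,\qquad r\ge1 .
\]
The cases $r\le3$ yield the first claim. Summing over $r$ yields $\E(1+1/(16\kappa))^H\le2$, and Markov's inequality gives the second.
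\end{proof}

\begin{lem}\label{lem:reg}
For every interval $v$ there is a set $\Xi_v$, known before $v$, with $|v|P(\Xi_v)\le3\kappa$ and the following property. Put $v^\circ:=\{t\in v:Z_t\notin\Xi_v\}$. Then every bounded $g$ that is known before $v$ and has $Pg=0$ satisfies
\[
\frac1{|v|}\,\E_v\Bigl[\sum_{t\in v^\circ}g(Z_t)^2+\frac1\kappa\Bigl(\sum_{t\in v^\circ}g(Z_t)\Bigr)^2\Bigr]\le C_1\,Pg^2,
\]
where $C_1$ is an absolute constant.
\end{lem}

\begin{proof}
Let $k=|v|$ and $Q:=\sum_{t\in v}\mathrm{Law}(Z_t\mid\A_s)$. Let $\Xi_v$ be a positive set in the Hahn decomposition of $Q-2kP$. It can be chosen jointly measurable, because densities of kernels on a standard Borel space have jointly measurable versions. By \eqref{eq:occ},
\[
2kP(\Xi_v)\le Q(\Xi_v)\le\tfrac32\bigl(kP(\Xi_v)+\kappa\bigr),
\]
so $kP(\Xi_v)\le3\kappa$. Outside $\Xi_v$ we have $Q\le2kP$. This bounds the sum of squares, and it settles the case $\sigma^2:=Pg^2=0$.

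For $\sigma>0$ put $\lambda:=\sigma\sqrt{k/\kappa}$ and $F:=\{|g|>\lambda\}$, so that $kP(F)\le\kappa$. Write $g\eins_{Z\setminus\Xi_v}=g_1+g_2$ with $g_2:=g\eins_{F\setminus\Xi_v}$. Since $Pg=0$, the Cauchy--Schwarz inequality gives
\[
k|Pg_1|=k|P(g\eins_{F\cup\Xi_v})|\le2\sigma\sqrt{\kappa k}.
\]
Together with \eqref{eq:ass} for $g_1-Pg_1$ and $B=2\lambda$, this yields $\E_v(\sum_{t\in v}g_1(Z_t))^2\le25\kappa k\sigma^2$.

Let $z_1\ge\dots\ge z_k$ be the values $|g_2(Z_t)|$, $t\in v$, and let $H_u$ be the number of them that exceed $u>0$. Since $\sum_{r\ge1}(1+r/\kappa)^{-2}\le\kappa$,
\[
\Bigl(\sum_rz_r\Bigr)^2\le\kappa\sum_r(1+r/\kappa)^2z_r^2\le\kappa\int_0^\infty2u\,H_u(1+H_u/\kappa)^2\,du .
\]
Each $H_u$ counts the visits to a subset of $F$. By Lemma \ref{lem:kac}, the conditional mean of the right-hand side is at most
\[
C\kappa\int_0^\infty2u\,\E_vH_u\,du=C\kappa\,Qg_2^2\le2C\kappa k\sigma^2 .\qedhere
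\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:max}]
\textbf{The Tree.}
Put $K:=64\kappa\tau$ and $W:=\lceil36K(\log n)^2\rceil$. If $C_0$ is large, then \eqref{eq:eta} gives $n/W\ge256\,m$. Let $J$ be the largest integer with $J^J\le n/W$, and put $b:=\lfloor(n/W)^{1/J}\rfloor$ and $\ell:=b-1$. Then
\[
4\le J\le b<(J+1)^{1+1/J}\le3J\le3\log n .
\]
Moreover, $(b+1)^J>n/W$ and $J\le b$ imply
\begin{equation}\label{eq:size}
\ell^J\ge b^J/4\ge n/(4eW)\ge m .
\end{equation}
Split $\{1,\dots,Wb^J\}$ recursively into $b$ equal intervals, $J$ times. This gives a tree whose nodes of height $j$ are intervals of length $Wb^j$. The leaves have height $0$ and the root has height $J$.

\medskip\noindent\textbf{Markings.}
A \emph{marking} is a family $E=(E_v)$ of subsets $E_v\subset v$ such that $E_v\cap u\subset E_u$ whenever $u$ is a child of $v$. Let $\mathcal M$ be the set of markings with $|E_v|\le K$ for all $v$. The nodewise union of two elements of $\mathcal M$ is a marking with $|E_v|\le2K$.

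For a node $v$ let $\Xi_v^*$ be the union of the sets $\Xi_u$ over all nodes $u\supseteq v$. This set is known before $v$, and $|v|P(\Xi_v^*)\le3\kappa\sum_{i\ge0}b^{-i}\le4\kappa$. Define the marking
\[
E^*_v:=\{t\in v:Z_t\in\Xi^*_v\}
\]
and the event $\Omega_0:=\{E^*\in\mathcal M\}$. The tree has at most $n/2$ nodes, so Lemma \ref{lem:kac} gives $\mu(\Omega\setminus\Omega_0)\le ne^{-2\tau}\le e^{-\tau}$. Outside $\Omega_0$ we redefine $E^*$ to be empty.

\medskip\noindent\textbf{The Sampling Design.}
Fix a marking $E$ with $|E_v|\le2K$. For a node $v$ of height $j$, let $U_v$ be the uniform distribution on $v$ and put
\[
w_j:=\frac{\ell^{j+2}}{|v|}=\frac{\ell^2}{W}\Bigl(\frac\ell b\Bigr)^j .
\]
The choice of $W$ ensures $w_j|E_v|\le1/2$. Let $\omega_v$ be the probability measure on $v$ that gives mass $w_j$ to each point of $E_v$ and is constant elsewhere. Since $w_j\ge1/|v|$, the constant lies between $1/(2|v|)$ and $1/|v|$. In particular, $\omega_v(t)\le w_j$ for all $t$. Define
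\[
\nu_v:=\frac{\ell^2U_v-\omega_v}{b(b-2)}\quad\text{if }j=0,\qquad
\nu_v:=\frac1{b-2}\Bigl(\frac\ell b\sum_{u\text{ child of }v}\omega_u-\omega_v\Bigr)\quad\text{if }j\ge1 .
\]
Each $\nu_v$ has total mass one. For $j=0$ it is nonnegative because $\omega_v\le w_0$. For $j\ge1$, let $t$ lie in the child $u$. If $t\in E_u$, then $(\ell/b)\omega_u(t)=w_j\ge\omega_v(t)$. Otherwise $t\notin E_v$, and $(\ell/b)\omega_u(t)\ge\ell/(2|v|)\ge\omega_v(t)$. Hence every $\nu_v$ is a probability measure.

We now define what it means to \emph{open} a node.
\begin{itemize}
\item To open a leaf $v$, draw one index from $\nu_v$.
\item To open any other node, choose one child $u$ uniformly, draw a single index from $\nu_u$, and open the other $\ell$ children.
\end{itemize}
All choices are independent. Opening the root produces exactly $N:=\sum_{j=0}^J\ell^j$ distinct indices, and $N\ge m$ by \eqref{eq:size}. Let $\Psi_E$ be the law of $m$ of these indices, drawn uniformly without replacement. For $E,E'\in\mathcal M$ we put $\Psi_{E,E'}:=\Psi_{E\cup E'}$.

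\medskip\noindent\textbf{Inclusion Probabilities.}
Let $I_v$ be the random set produced by opening $v$. Let $G_v$ be the mean of the polynomial $\prod_{t\in I_v}(1+x_t)$, and let $G_v^{(k)}$ be its homogeneous part of degree $k$. We identify a signed measure $\xi$ on indices with the linear form $\sum_t\xi(t)x_t$. Then $G_v=1+\nu_v$ for leaves, and otherwise
\begin{equation}\label{eq:rec}
G_v=\frac1b\sum_u(1+\nu_u)\prod_{u'\ne u}G_{u'},
\end{equation}
where $u$ and $u'$ range over the children of $v$. We claim that, at height $j$,
\begin{equation}\label{eq:first}
\nu_v+\ell\,G_v^{(1)}=\frac{\ell^{j+2}U_v-\omega_v}{b-2}.
\end{equation}
For leaves this is the definition of $\nu_v$. If it holds for the children of $v$, then \eqref{eq:rec} gives
\[
G_v^{(1)}=\frac1b\sum_u\bigl(\nu_u+\ell G_u^{(1)}\bigr)=\frac1{b-2}\Bigl(\ell^{j+1}U_v-\frac1b\sum_u\omega_u\Bigr),
\]
and \eqref{eq:first} follows from the definition of $\nu_v$.

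Both terms on the left of \eqref{eq:first} are nonnegative, and the right-hand side vanishes on $E_v$. Therefore $\nu_v$ and $G_v^{(1)}$ vanish on $E_v$. We also obtain $\nu_v(t)\le w_j/(b-2)$ for all $t$.

\medskip\noindent\textbf{Estimating Products over Disjoint Nodes.}
For a node $v$ consider the random measures
\[
\lambda_{v,t}:=|v|^{-1/2}\,\eins_{\{t\in v^\circ\}}\,\delta_t\quad(t\in v),\qquad
\lambda_{v,0}:=(\kappa|v|)^{-1/2}\sum_{t\in v^\circ}\delta_t .
\]
For a signed measure $\xi$ supported on $v^\circ$, let $\|\xi\|_v$ be the smallest Euclidean norm of a vector $(c_i)$ with $\xi=\sum_ic_i\lambda_{v,i}$. This is a norm. Products of measures act on $g:Z^k\to\mathbb R$ by
\[
(\xi_1\cdots\xi_k)(g):=\sum_{t_1,\dots,t_k}\xi_1(t_1)\cdots\xi_k(t_k)\,g(Z_{t_1},\dots,Z_{t_k}).
\]
Let $v_1,\dots,v_k$ be disjoint nodes, listed from left to right, and put
\[
[g]_{v_1,\dots,v_k}^2:=\sum_{i_1,\dots,i_k}\bigl((\lambda_{v_1,i_1}\cdots\lambda_{v_k,i_k})(g)\bigr)^2 .
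\]
This quantity does not depend on any marking. If each $\xi_i$ is supported on $v_i^\circ$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
|(\xi_1\cdots\xi_k)(g)|\le\|\xi_1\|_{v_1}\cdots\|\xi_k\|_{v_k}\,[g]_{v_1,\dots,v_k}.
\end{equation}

Call a bounded measurable $g$ \emph{canonical} if its $P$-integral in each variable vanishes for all values of the other variables. For such $g$,
\begin{equation}\label{eq:tensor}
\E\,[g]^2_{v_1,\dots,v_k}\le C_1^k\,P^kg^2 .
\end{equation}
Indeed, for fixed $i_1,\dots,i_{k-1}$ the function $z\mapsto(\lambda_{v_1,i_1}\cdots\lambda_{v_{k-1},i_{k-1}})(g(\cdot,z))$ is bounded, centered under $P$, and known before $v_k$. Applying Lemma \ref{lem:reg} and summing over $i_1,\dots,i_{k-1}$ yields
\[
\E\,[g]^2_{v_1,\dots,v_k}\le C_1\int\E\,[g(\cdot,z)]^2_{v_1,\dots,v_{k-1}}\,P(dz).
\]
Each $g(\cdot,z)$ is canonical, so \eqref{eq:tensor} follows by induction.

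\medskip\noindent\textbf{Estimating the Linear Factors.}
From now on we work on $\Omega_0$ and consider the markings $E=E^*\cup E'$ with $E'\in\mathcal M$. Since $E_v\supset v\setminus v^\circ$, the measures $\nu_v$ and $G_v^{(1)}$ are supported on $v^\circ$.

A subprobability measure $\xi$ on $v^\circ$ with atoms of mass at most $w$ has $\|\xi\|_v\le\sqrt{w|v|}$. The restriction of $U_v$ to $v^\circ$ equals $\sqrt{\kappa/|v|}\,\lambda_{v,0}$. At height $j$ we have $w_j|v|=\ell^{j+2}$ and $|v|\ge\kappa\ell^{j+2}$. Hence the restrictions of $\omega_v$ and of $\ell^{j+2}U_v$ to $v^\circ$ both have norm at most $\ell^{j/2+1}$, and $\|\nu_v\|_v\le\ell^{j/2+1}(b-2)^{-1/2}$. Restricting \eqref{eq:first} to $v^\circ$, we find
\[
\|G_v^{(1)}\|_v\le\ell^{j/2}\Bigl(\frac2{b-2}+\frac1{\sqrt{b-2}}\Bigr).
\]
Since $b\ge4$, we conclude that, uniformly in $E'$,
\begin{equation}\label{eq:a}
\|G_v^{(1)}\|_v\le a_j,\qquad\|\nu_v\|_v\le\ell a_j,\qquad\text{where }a_j:=3\ell^{(j-1)/2}.
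\end{equation}

\medskip\noindent\textbf{Summing over the Scales.}
For $k\ge2$, expand $G_v^{(k)}$ by \eqref{eq:rec}. Continue to expand every factor of degree at least two, but leave all factors of degree one intact. The result is a sum, with nonnegative coefficients, of products of $k$ factors $\nu_u$ or $G_u^{(1)}$ over \emph{disjoint} nodes $u$. The list of terms and their coefficients do not depend on the marking.

Replace each factor by its bound in \eqref{eq:a}. If $v$ has height $j$, the resulting number is the coefficient of $y^k$ in the polynomial $R_j$ defined by $R_0:=0$ and
\[
1+s_j+R_j=\Bigl(1+\frac{s_j}2\Bigr)\Bigl(1+\frac{s_j}{2\ell}+R_{j-1}\Bigr)^\ell,\qquad s_j:=2\ell a_{j-1}y=6\ell^{j/2}y .
\]
Fix $y>0$ and put $\rho_j:=s_j^{-2}\log(1+R_j)$. With $s:=s_j$ and $p:=\rho_{j-1}s^2=\ell\log(1+R_{j-1})$, the inequality $e^s-s\le e^{s^2}$ gives
\[
1+R_j\le e^{s+p}-s=e^p\bigl(e^s-s+s(1-e^{-p})\bigr)\le\exp\bigl(p+s^2+s\min\{p,1\}\bigr).
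\]
Thus $\rho_j\le\rho_{j-1}+1+\min\{\rho_{j-1}s_j,1/s_j\}$. The $s_j$ form a geometric sequence with ratio at least $\sqrt3$, so $\rho:=\max_{j\le J}\rho_j$ satisfies
\[
\rho\le J+\sum_j\min\{\rho s_j,1/s_j\}\le J+\frac{2\sqrt\rho}{1-3^{-1/2}}\le J+5\sqrt\rho .
\]
It follows that $\rho\le2J+25\le9J$, and hence $R_J(y)\le\exp(324JNy^2)$ for all $y>0$.

The coefficients of $R_J$ are nonnegative. Choosing $y^2=k/(648JN)$ shows that the $k$-th one is at most $(648eJN/k)^{k/2}$. For $k=1$ the same expression bounds $a_J$. Let $G$ be the polynomial of the root, and let $G^{(k)}$ act on symmetric functions by linearity. We apply \eqref{eq:cs} to each term of the expansion, and then Minkowski's inequality and \eqref{eq:tensor}. For all $k\ge1$ and all symmetric canonical $g$ this gives
\begin{equation}\label{eq:degk}
\Bigl\|\eins_{\Omega_0}\max_{E'\in\mathcal M}|G^{(k)}(g)|\Bigr\|_{L_2(\mu)}\le\Bigl(\frac{C_2JN}k\Bigr)^{k/2}\|g\|_{L_2(P^k)},\qquad C_2:=648eC_1 .
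\end{equation}

\medskip\noindent\textbf{Summing over the Degrees.}
The measures $\Psi_E$ are invariant under permutations of the tuple, and symmetrization does not increase the variance. We may therefore assume that $h$ is symmetric. Hoeffding's decomposition reads $h(z)=\sum_{I\subset\{1,\dots,m\}}g_{|I|}(z_I)$, where
\[
g_k(z_1,\dots,z_k):=\bigl((\delta_{z_1}-P)\otimes\dots\otimes(\delta_{z_k}-P)\otimes P^{m-k}\bigr)h .
\]
Since $h$ is bounded, this identity holds at every point and the $g_k$, $k\ge1$, are canonical. Moreover, $\Var_{P^m}(h)=\sum_{k\ge1}\binom mkP^kg_k^2$.

A given $k$-subset of the $N$ indices is retained in $S$ with probability $\binom mk/\binom Nk$. Therefore
\[
\int h(Z_S)\,\Psi_E(dS)-P^mh=\sum_{k=1}^m\binom mk\binom Nk^{-1}G^{(k)}(g_k).
\]
We use \eqref{eq:degk} together with $\binom Nk\ge(N/k)^k$ and $\binom mk\le(em/k)^k$. With $\zeta:=eC_2Jm/N$, the square root of the left-hand side of \eqref{eq:max} is then at most
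\[
\sum_{k=1}^m\zeta^{k/2}\binom mk^{1/2}\|g_k\|_{L_2(P^k)}\le\Bigl(\Var_{P^m}(h)\sum_{k\ge1}\zeta^k\Bigr)^{1/2}.
\]
By \eqref{eq:size}, $\zeta\le Cm\kappa\tau(\log n)^3/n$. For large $C_0$ this is at most $\eta/2$, and then $\sum_{k\ge1}\zeta^k\le\eta$.
\end{proof}

\subsection*{Proofs of Theorems \ref{thm:metric} and \ref{thm:learn} in Section \ref{sec:main}}

For a measurable $A\subset Z^m$, let $\Omega(A)$ be the event that $\Psi_{E^*,E}\{S:Z_S\in A\}<1/2$ for all $E\in\mathcal M$. If $P^m(A)\le1/3$, then \eqref{eq:max} and Chebyshev's inequality bound $\mu(\Omega_0\setminus\Omega(A))$ by $36\eta P^m(A)$. Hence, for every $A$,
\begin{equation}\label{eq:weak}
\mu\bigl(\Omega_0\setminus\Omega(A)\bigr)\le\chi\bigl(P^m(A)\bigr).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:metric}]
Write $T_S:=T(Z_S)$. Let $\varrho(E,S)$ be the smallest $\varrho\ge0$ such that
\[
\Psi_{E,E'}\{S':d(T_{S'},T_S)\le\varrho\}>1/2\qquad\text{for all }E'\in\mathcal M .
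\]
Let $(\hat E,\hat S)$ minimize $\varrho$ over the finitely many pairs, with ties broken in a fixed order.

Put $A:=\{d(T,\theta)>r\}$ and suppose that $\Omega(A)$ occurs. Then some $S$ has $d(T_S,\theta)\le r$, and for this $S$ we have $\varrho(E^*,S)\le2r$. Hence $\varrho(\hat E,\hat S)\le2r$. Under $\Psi_{\hat E,E^*}=\Psi_{E^*,\hat E}$, each of the sets
\[
\{S':d(T_{S'},T_{\hat S})\le2r\}\qquad\text{and}\qquad\{S':d(T_{S'},\theta)\le r\}
\]
has probability greater than $1/2$. They therefore intersect, which gives $d(T_{\hat S},\theta)\le3r$. Now apply \eqref{eq:weak}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:learn}]
Let $f_{E,E'}(x)$ be the smallest median of $\bar f_{Z_S}(x)$ under $S\sim\Psi_{E,E'}$, and define
\[
\hat f(x):=\min_{E\in\mathcal M}\max_{E'\in\mathcal M}f_{E,E'}(x).
\]
Since $f_{E,E'}=f_{E',E}$, we have $\min_Ef_{E^*,E}(x)\le\hat f(x)\le\max_Ef_{E^*,E}(x)$.

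The inner risk $\mathcal C_x(t):=\int L(x,y,t)\,P(dy\mid x)$ is convex and continuous on $[-M,M]$. Denote its minimum there by $\mathcal C_x^*$. Clipping does not increase the loss, and near-minimizers can be chosen measurably from a countable dense set. Hence $\mathcal R^*_{L,P}=\int\mathcal C^*_x\,dP_X$.

Fix $x$ and $r>0$. The set $I:=\{t\in[-M,M]:\mathcal C_x(t)-\mathcal C^*_x\le r\}$ is an interval. Put $A:=\{D:\bar f_D(x)\notin I\}$. On $\Omega(A)$ all the medians $f_{E^*,E}(x)$ lie in $I$, and so does $\hat f(x)$. By \eqref{eq:weak},
\[
\mu\bigl(\Omega_0\cap\{\mathcal C_x(\hat f(x))-\mathcal C^*_x>r\}\bigr)\le3\,P^m\{D:\mathcal C_x(\bar f_D(x))-\mathcal C^*_x>r\}.
\]
We integrate over $r$ and $x$, and bound the excess risk by $1$ outside $\Omega_0$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:phi} in Section \ref{sec:ass}}

We use an iterated Ottaviani inequality of the kind applied to $\phi$-mixing sequences in \cite{Peligrad}. For $h$ as in \eqref{eq:h}, write $\Sigma_{t,t'}:=\sum_{t<i\le t'}h(Z_i)$.

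\begin{lem}\label{lem:ott}
Suppose that $\mu(|\Sigma_{t,s+k}|>\lambda\mid\A_t)\le1/4$ almost surely for all $s\le t\le s+k$. Then, for all integers $r\ge0$,
\[
\mu\bigl(|\Sigma_{s,s+k}|>r(2\lambda+B)\bigm|\A_s\bigr)\le3^{-r}.
\]
\end{lem}

\begin{proof}
Starting from $t$, let $t'\le s+k$ be the first time, if any, with $|\Sigma_{t,t'}|>2\lambda$. Given the past at $t'$, with probability at least $3/4$ we have $|\Sigma_{t',s+k}|\le\lambda$, and then $|\Sigma_{t,s+k}|>\lambda$. So $t'$ exists with probability at most $1/3$ given $\A_t$.

Now restart at $t'$ and repeat. Each completed stage changes the sum by at most $2\lambda+B$, and the last, incomplete stage changes it by at most $2\lambda$. The event in the claim thus requires $r$ completed stages.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:phi}]
Put $a:=\sigma\sqrt{\kappa_0k}+\kappa_0B$ and $\lambda:=4a+qB$. The first $q$ terms of $\Sigma_{t,s+k}$ contribute at most $qB$. By \eqref{eq:uncond}, stationarity and Chebyshev's inequality, the remaining sum exceeds $4a$ in absolute value with probability at most $1/16$. Given $\A_t$, this probability is at most $1/16+\phi(q)\le1/4$. Lemma \ref{lem:ott} now bounds the left-hand side of \eqref{eq:ass} by $C(a+qB)$.
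\end{proof}

\subsection*{Proofs of the Results in Section \ref{sec:limits}}

\begin{proof}[Proof of Proposition \ref{prop:gauss}]
Let $\epsilon>0$ with $\delta:=(2n+1)\epsilon\le1/2$. Consider the sequence that equals $1+\epsilon$ at lag $0$, $\epsilon$ at lags $\pm1,\dots,\pm n$, and $0$ elsewhere. Its Toeplitz operator is within $\delta$ of the identity in operator norm, so it is a covariance function. Let $(Z_t)$ consist of $d$ independent centered Gaussian sequences with this covariance.

Linear forms in disjoint sets of times have correlation at most $\delta/(1-\delta)$. For Gaussian families the maximal correlation equals the maximal linear correlation \cite{KR}. Hence $\alpha(1)\le2\delta$, while $\alpha(k)=0$ for $k>n$. For small $\epsilon$ we obtain $\alpha(k)\le\alpha_k$ for all $k$.

By \cite[Theorem 1]{CDP}, if the joint covariance matrix of centered jointly Gaussian vectors $Z_i$ is at most twice its block diagonal, then $\E\prod_if_i(Z_i)\le\prod_i(\E f_i(Z_i)^2)^{1/2}$ for all measurable $f_i\ge0$. Thus $\E e^{\lambda\Sigma_{0,k}}\le(Pe^{2\lambda h})^{k/2}$. The usual proof of Bernstein's inequality then gives \eqref{eq:bern} with $k_{\mathrm{eff}}=k/2$.

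The null hypothesis is $P=\mathcal N(0,(1+\epsilon)I_d)$. The alternative is $P=\mathcal N(a,I_d)$ with $\epsilon d/2\le|a|^2\le2\epsilon d$. The inner product of two independent observations has mean $0$ under the former and at least $\epsilon d/2$ under the latter, and its variance is at most $Cd$. For large $d$ this provides the required test.

On the other hand, $(Z_1,\dots,Z_n)$ has the null marginal, and its law is exactly the mixture of $\mathcal N(a,I_d)^n$ over $a\sim\mathcal N(0,\epsilon I_d)$. For large $d$, this prior gives mass at least $0.99$ to the alternative. The two maximal error probabilities of any test therefore sum to at least $0.99$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sim}]
\textbf{The Upper Bound.}
Fix $i$, put $s:=(2i-2)k$, and let $\Sigma:=\Sigma_{s+k,s+2k}$. By \eqref{eq:ass} and Chebyshev's inequality, Lemma \ref{lem:ott} applies with $\lambda=2(\sigma\sqrt{\kappa k}+\kappa B)$. Hence $|\Sigma|>u$ has probability at most $3^{-\lfloor u/(3\lambda)\rfloor}$, both unconditionally and given $\A_s$.

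The two laws of $\Sigma$ differ by at most $\varphi$ in total variation, and $\E\Sigma=0$. With $\psi:=\varphi\log(e/\varphi)\le1$ we obtain
\[
|\E[\Sigma\mid\A_s]|\le2\int_0^\infty\min\{\varphi,3^{-\lfloor u/(3\lambda)\rfloor}\}\,du\le C\psi\lambda .
\]
Let $Q$ be the conditional law of $Z_{t_i}$ given $Z_{t_1},\dots,Z_{t_{i-1}}$. Averaging the last bound shows that, almost surely, every bounded measurable $h$ satisfies
\[
|Qh-Ph|\le C\psi\Bigl(\sqrt{(\kappa/k)\,Ph^2}+(\kappa/k)\sup|h|\Bigr).
\]
Let $p$ and $q$ be the densities of $P$ and $Q$ with respect to $P+Q$, so that $p+q=1$, and take $h:=q-p$. Then
\[
\Delta:=Qh-Ph=\int(q-p)^2\,d(P+Q)\ge Ph^2 .
\]
It follows that $\Delta\le C\psi\kappa/k$. The Hellinger affinity $\int\sqrt{pq}\,d(P+Q)$ is at least $1-\Delta/2$.

Integrating out the coordinates from last to first, the affinity between $\mathrm{Law}(Z_{t_1},\dots,Z_{t_m})$ and $P^m$ is at least $1-Cm\psi\kappa/k$. The squared total variation distance is at most twice the amount by which the affinity falls short of one. Since $k\ge n/(4m)$, this proves (i).

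\medskip\noindent\textbf{The Process for the Lower Bound.}
Put $w:=\lceil4n/m\rceil$ and $\vartheta:=\varphi/w$, and let $\Lambda$ be a large integer. For $t\in\mathbb Z$ let $V_t,V_{t,1},\dots,V_{t,w}$ be uniform on $\{1,\dots,\Lambda\}$ and let $\xi_t$ be Bernoulli with mean $\vartheta$. All these variables are independent, and we call them the innovations at time $t$. Define
\[
Y_t':=(V_t,V_{t,1},\dots,V_{t,w}),\qquad Y_t'':=(V_t,V_{t-1},\dots,V_{t-w}).
\]
Put $Y_t:=Y_t''$ if $\xi_t=1$ and $Y_t:=Y_t'$ otherwise. This process is stationary and $w$-dependent, and $Y_t$, $Y_t'$ and $Y_t''$ are all uniform on $\{1,\dots,\Lambda\}^{w+1}$.

On the event $\xi_{s+1}=\dots=\xi_{s+w}=0$, the future $(Y_t)_{t>s}$ is a function of the innovations after time $s$. This event is independent of the past and has probability at least $1-\varphi$. Hence $\phi(1)\le\varphi$.

To verify \eqref{eq:ass}, condition on the innovations up to time $s$ and write
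\[
h(Y_t)=(1-\xi_t)h(Y_t')+(\xi_t-\vartheta)h(Y_t'')+\vartheta h(Y_t'').
\]
We sum over $s<t\le s+k$ and bound the three conditional $L_2$-norms. The first sum has independent centered terms, so its norm is at most $\sigma\sqrt k$. The second has orthogonal terms, and $Y_t''$ is independent of the past for $t>s+w$. Its norm is thus at most $(\vartheta wB^2+\vartheta k\sigma^2)^{1/2}\le B+\sigma\sqrt k$. In the third sum, the first $w$ terms contribute at most $B$, and the others contribute at most $\vartheta\sigma\sqrt{(2w+1)k}\le\sigma\sqrt k$. So \eqref{eq:ass} holds with $\kappa=9$.

\medskip\noindent\textbf{Hiding the Alphabet.}
As in lower bounds for sample amplification \cite{AGHSV}, we randomize the support so that no new points can be invented. Let $\pi(y)$, $y\in\{1,\dots,\Lambda\}^{w+1}$, be independent and uniform on $[0,1]$, and independent of the innovations. For each fixed injective $\pi$, the process $Z_t:=\pi(Y_t)$ belongs to $\mathfrak Z$. Denote its marginal by $P_\pi$.

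Call two symbols \emph{linked} if the first coordinate of one occurs among the coordinates of the other. Let $A_\pi$ be the set of tuples $(\pi(y_1),\dots,\pi(y_m))$ in which no two of the $y_i$ are linked. Then $P_\pi^m(A_\pi)\ge1-m^2(w+1)/\Lambda$.

Now fix a kernel $\mathsf K$ and let $\pi$ be random. Condition on the event that $V_1,\dots,V_n$ are distinct, which has probability at least $1-n^2/\Lambda$. Given all innovations, $Z_1,\dots,Z_n$ are then independent and uniform on $[0,1]$. So the data and the output of $\mathsf K$ are jointly independent of $(\xi_t)$.

The output almost surely avoids the unobserved values of $\pi$. If it lies in $A_\pi$, it therefore consists of observations at distinct times $t_1<\dots<t_m$. Fewer than $n/w\le m/4$ of the gaps $t_i-t_{i-1}$ exceed $w$, so at least $m/4$ gaps do not. For each of these we must have $\xi_{t_i}=0$, since otherwise $Y_{t_{i-1}}$ and $Y_{t_i}$ are linked.

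On average over $\pi$, the output thus lies in $A_\pi$ with probability at most $e^{-\vartheta m/4}+n^2/\Lambda$, and the same bound holds for some fixed injective $\pi$. Since $w\le5n/m$, letting $\Lambda\to\infty$ proves (ii).
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AGHSV} B.~Axelrod, S.~Garg, Y.~Han, V.~Sharan and G.~Valiant. On the statistical complexity of sample amplification. arXiv:2201.04315.
\bibitem{BH} G.~V.~Bayley and J.~M.~Hammersley. The ``effective'' number of independent observations in an autocorrelated time series. \emph{Suppl. J. Roy. Statist. Soc.} 8:184--197, 1946.
\bibitem{Bradley} R.~C.~Bradley. Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probab. Surv.} 2:107--144, 2005.
\bibitem{BY} P.~B\"uhlmann and B.~Yu. Analyzing bagging. \emph{Ann. Statist.} 30:927--961, 2002.
\bibitem{CDP} W.-K.~Chen, N.~Dafnis and G.~Paouris. Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.} 280:643--689, 2015.
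\bibitem{CLW} Z.~Chen, Y.~Liang and X.~Wang. Uniform convergence and optimal agnostic learning under Dobrushin dependence. arXiv:2612.24970.
\bibitem{DM} N.~Deb and D.~Mukherjee. Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978.
\bibitem{Giraudo} D.~Giraudo. Functional central limit theorems for $U$-statistics of beta-mixing data. arXiv:2605.30999.
\bibitem{HNW} Y.~Han and J.~Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341.
\bibitem{HFSS} H.~Hang, Y.~Feng, I.~Steinwart and J.~A.~K.~Suykens. Learning theory estimates with observations from general stationary stochastic processes. arXiv:1605.02887.
\bibitem{Hoeffding} W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19:293--325, 1948.
\bibitem{HS} D.~Hsu and S.~Sabato. Loss minimization and parameter estimation with heavy tails. \emph{J. Mach. Learn. Res.} 17(18):1--40, 2016.
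\bibitem{Ibragimov} I.~A.~Ibragimov. A note on the central limit theorem for dependent random variables. \emph{Theory Probab. Appl.} 20:135--141, 1975.
\bibitem{Khas} R.~Z.~Khas'minskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. \emph{Theory Probab. Appl.} 4:309--318, 1959.
\bibitem{KR} A.~N.~Kolmogorov and Yu.~A.~Rozanov. On strong mixing conditions for stationary Gaussian processes. \emph{Theory Probab. Appl.} 5:204--208, 1960.
\bibitem{LeCam} L.~Le Cam. Sufficiency and approximate sufficiency. \emph{Ann. Math. Statist.} 35:1419--1455, 1964.
\bibitem{NY} A.~S.~Nemirovsky and D.~B.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Peligrad} M.~Peligrad. An invariance principle for $\phi$-mixing sequences. \emph{Ann. Probab.} 13:1304--1313, 1985.
\bibitem{Samson} P.-M.~Samson. Concentration of measure inequalities for Markov chains and $\Phi$-mixing processes. \emph{Ann. Probab.} 28:416--461, 2000.
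\bibitem{SCV} J.~Steinhardt, M.~Charikar and G.~Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. In \emph{Proc. ITCS}, 2018.
\bibitem{SHS} I.~Steinwart, D.~Hush and C.~Scovel. Optimal rates for regularized least squares regression. In \emph{Proc. COLT}, 2009.
\bibitem{Yoshihara} K.~Yoshihara. Limiting behavior of $U$-statistics for stationary, absolutely regular processes. \emph{Z. Wahrsch. Verw. Gebiete} 35:237--252, 1976.
\bibitem{Yu} B.~Yu. Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.} 22:94--116, 1994.
\bibitem{ZTPM} I.~Ziemann, S.~Tu, G.~J.~Pappas and N.~Matni. Sharp rates in dependent learning theory: avoiding sample size deflation for the square loss. arXiv:2402.05928.
\end{thebibliography}

\end{document}
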